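\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Me}{\mathcal{M}}
\newcommand{\vc}[1]{\mathbf{#1}}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\supp}{supp}

\title{On the space of CP factorizations\\ of a completely positive matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The factorizations $A=BB^T$, $B\ge 0$, of a completely positive matrix that use at most $r$ columns form a compact space. We determine this space up to homeomorphism, for every $r$, when the graph $G$ of $A$ is connected and triangle free. Suppose $G$ has $n$ vertices and $m$ edges, and the factorization is not unique. Then the space is the join of the sphere $S^{m-n}$ with the space of probability measures on $G$ having at most $r-m$ atoms. If $G$ is a tree, the minimal factorizations form a copy of that tree. Otherwise they form a sphere, and the factorizations with at most $r$ columns have the homotopy type of a wedge of $\binom{r-n}{m-n}$ spheres. We also prove a converse: the topology of these spaces is constant on the relative interior of the face of the completely positive cone defined by $G$ only if $G$ is triangle free.
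\end{abstract}

\section{Introduction}

A {\it CP factorization} of an $n\times n$ matrix $A$ is a factorization $A=BB^T$ with $B$ entrywise nonnegative. The matrices that have one are called {\it completely positive}, and form a convex cone $\cp_n$. The least possible number of columns of $B$ is the {\it cp-rank}, $\cpr A$, and factorizations attaining it are {\it minimal}. As usual, the order of the columns is ignored, zero columns are deleted and parallel columns are merged.

CP factorizations have been counted for several classes of matrices. Zhang and Li \cite{ZL} showed that a matrix whose graph is a cycle of length at least $4$ has one or two minimal CP factorizations. Dickinson and D\"ur \cite{DD} treated trees, where the number is one or infinite, and unicyclic graphs. Certain positive matrices on the boundary of $\cp_5$ also have at most two \cite{SBJS}. Shaked-Monderer \cite{SM} proved that an irreducible completely positive matrix with a triangle free graph has a unique CP factorization if its comparison matrix $M(A)$ is singular, and at least two minimal ones otherwise.

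The answers ``two'', ``at least two'' and ``infinitely many'' leave open how the factorizations fit together. Can one be deformed into another, and how many additional columns does that take? We ask:
\begin{quote}
{\it What is the shape of the space $X_r(A)$ of CP factorizations of $A$ with at most $r$ columns? For which graphs does the graph of $A$ determine it?}
\end{quote}
The topology of spaces of factorizations was studied by Mond, Smith and van Straten \cite{MSS} for stochastic factorizations, and in \cite[Section 7]{FGPRT} for positive semidefinite factorizations, with explicit descriptions in small rank. Local uniqueness of nonnegative factorizations is the subject of \cite{KK}, and the least number of columns in a factorization by sparse columns is the subject of \cite{JMP}. We are not aware of earlier work on the question above, beyond the counts already mentioned.

Our main result is that if the graph $G$ of $A$ is connected and triangle free, with $m$ edges, and $M(A)$ is nonsingular, then there is a homeomorphism
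\[X_{m+k}(A)\cong S^{m-n}*\Ba_k(|G|),\qquad k=0,1,2,\dots\]
Here $*$ is the join, and $\Ba_k(|G|)$ is the space of probability measures with at most $k$ atoms on the geometric graph. Together with \cite{SM}, this describes $X_r(A)$ for every irreducible matrix with a triangle free graph and every $r$. The two minimal factorizations of \cite{ZL,DD} are the sphere $S^0$, and the infinitely many found for a tree form a copy of the tree. Our second result is that triangle free graphs are the only ones for which the topology does not depend on the entries of the matrix. The condition $\det M(A)=0$ of \cite{SM} is the key to this as well: if $G$ has a triangle, it defines a wall through the relative interior of the cone of completely positive matrices with graph $G$, at which the Euler characteristic of $X_m(A)$ jumps.

Section \ref{sec:not} fixes notation. In Section \ref{sec:init} we collect some initial results, chiefly a system of coordinates for factorizations whose columns have at most two nonzero entries. The main result is proved in Section \ref{sec:main}, where it is also applied to the boundary of $\cp_5$. Graphs that contain a triangle are treated in Section \ref{sec:tri}.

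\section{Notation and terminology}\label{sec:not}

The standard basis vectors of $\R^n$ are $\vc e_1,\dots,\vc e_n$, their sum is $\vc e$, and their convex hull is the simplex $\Delta$. The set of indices of the nonzero entries of $\vc b$ is $\supp\vc b$. The graph $G(A)$ of a symmetric matrix has an edge $\sigma=\{i,j\}$, $i\neq j$, whenever $a_{ij}\ne0$, and then we also write $a_\sigma$ for $a_{ij}$. For a graph $G$ on $\{1,\dots,n\}$ we let $|G|\subseteq\Delta$ be the union of the points $\vc e_i$ and of the segments $[\vc e_i,\vc e_j]$ over the edges $\{i,j\}$.

The {\it comparison matrix} $M(A)$ of a symmetric nonnegative $A$ is obtained by changing the signs of the off-diagonal entries. If $A$ is irreducible, the smallest eigenvalue of $M(A)$ is simple and has a positive eigenvector. If $A$ is completely positive and $G(A)$ is triangle free, then $M(A)$ is positive semidefinite \cite{DJL}.

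We write $\cong$ for homeomorphism and $\simeq$ for homotopy equivalence. The {\it join} $K*L$ is obtained from $K\times L\times[0,1]$ by collapsing the end $0$ onto $K$ and the end $1$ onto $L$. By convention $S^{-1}=\emptyset$ and $K*\emptyset=\emptyset*K=K$. Joining with $S^{g-1}$ is the same as suspending $g$ times.

For a compact subset $K$ of a Euclidean space, $\Me_k(K)$ is the set of measures $\eta=\sum_{l=1}^k\theta_l\delta_{\vc x_l}$ with $\theta_l\ge0$ and $\vc x_l\in K$. It carries the weak topology, which is metrizable. The total mass of $\eta$ is $\|\eta\|$, and the sets $\{\|\eta\|\le c\}$ are compact. The measures of mass $1$ form the {\it barycenter space} $\Ba_k(K)$. Thus $\Ba_0(K)=\emptyset$ and $\Ba_1(K)\cong K$.

To a nonnegative matrix $B$ with $n$ rows we attach the measure
\[\mu_B=\sum_{\vc b}(\vc e^T\vc b)^2\,\delta_{\vc b/\vc e^T\vc b}\]
on $\Delta$, summing over the nonzero columns. If a continuous function $f$ on $\Delta$ is extended to $\R^n_+$ so as to be homogeneous of degree $2$, then $\int f\,d\mu_B=\sum_{\vc b}f(\vc b)$. Two matrices define the same CP factorization exactly when their measures agree. We set
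\[V_r(A)=\{B\in\R^{n\times r}\mid B\ge0,\ BB^T=A\},\qquad X_r(A)=\{\mu_B\mid B\in V_r(A)\}.\]
The map $V_r(A)\to X_r(A)$ is continuous and $V_r(A)$ is compact. So the weak topology on $X_r(A)$ is just the quotient topology. We denote by $Y_r(A)\subseteq X_r(A)$ the subspace of factorizations in which every column has at most two nonzero entries, that is, of measures carried by $|G(A)|$. Supports of columns are cliques, so $Y_r(A)=X_r(A)$ when $G(A)$ is triangle free.

By polynomial interpolation, a measure with at most $r$ atoms is determined by its moments of degree less than $2r$. We use these moments to regard $X_r(A)$, and $\Ba_r(K)$ for a polyhedron $K$, as compact semialgebraic sets. The symbol $\chi$ denotes the semialgebraic Euler characteristic \cite[Chapter 4]{vdD}. It is the usual one on compact sets, equals $(-1)^d$ on an open $d$-cell, is additive over finite partitions, and is preserved by semialgebraic bijections. If all fibers of a semialgebraic map $K\to L$ have Euler characteristic $c$, then $\chi(K)=c\,\chi(L)$.

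\section{Initial results on spaces of CP factorizations}\label{sec:init}

Let $W$ be nonsingular, and suppose that $B\mapsto WB$ maps $V_r(C)$ onto $V_r(WCW^T)$. This map respects the identifications above, so $X_r(C)\cong X_r(WCW^T)$. In particular, permutation similarity and positive diagonal scaling preserve $X_r$, and they also preserve $Y_r$.

\begin{observation}\label{ob:fiber}
The fiber of $V_r(A)\to X_r(A)$ over a factorization with exactly $j$ columns is homeomorphic to $V_r(I_j)$. It consists of the $r!$ orderings of the columns if $j=r$, and is connected if $j<r$.
\end{observation}

\begin{proof}
Let $B$ be the $n\times j$ factor. The rows of a matrix $C\in V_r(I_j)$ are nonnegative unit vectors with disjoint supports, and $C\mapsto BC$ is a bijection onto the fiber. Every such $C$ can be deformed so that each row has one nonzero entry. If $j<r$ there is then a zero column, and any column $\vc c$ may be exchanged with it along $(\cos t\,\vc c,\ \sin t\,\vc c)$, $0\le t\le \pi/2$. These exchanges produce all arrangements of the columns.
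\end{proof}

Now fix a connected graph $G$ with $n\ge2$ vertices and edge set $E$, $|E|=m$, and fix positive numbers $a_\sigma$, $\sigma\in E$. We first prescribe only the off-diagonal entries, and consider
\[N_k=\Big\{\mu\in\Me_{m+k}(|G|)\ \Big|\ \int x_ix_j\,d\mu=a_\sigma\text{ for all }\sigma=\{i,j\}\in E\Big\}.\]
Each edge carries at least one column, so there are at most $k$ surplus columns. But when an edge carries several, none of them is distinguished as the surplus one. The idea is to record the gaps between consecutive columns instead, as the jumps of a quantile function.

Let $q(s)=\frac12(s+\sqrt{s^2+4})$. This is a convex increasing bijection $\R\to(0,\infty)$, and $q(s)q(-s)=1$. For an edge $\sigma=\{i,j\}$, $i<j$, put
\[\vc b_\sigma(s)=\sqrt{q(-s)}\,\vc e_i+\sqrt{q(s)}\,\vc e_j .\]
A nonnegative vector with support $\sigma$ equals $\sqrt c\,\vc b_\sigma(s)$ for unique $c>0$ and $s\in\R$, and it contributes $c$ to the $i,j$ entry. For $0<u<1$ define a step function on $(0,1)$ by
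\[K_u(w)=\begin{cases}-(1-u)/u,& w<u,\\ u/(1-u),& w\ge u.\end{cases}\]
Its negative part has integral $1-u$, and its positive part has integral $u$. Given $\vc p\in\R^E$ and $\eta\in\Me_k(|G|)$, let
\[P_\sigma=p_\sigma+\frac1{a_\sigma}\sum_{0<u<1}\eta\big(\{(1-u)\vc e_i+u\vc e_j\}\big)\,K_u .\]
Let $\Psi(\vc p,\eta)$ be the factorization with the following columns:
\begin{itemize}
\item $\sqrt{\eta(\{\vc e_i\})}\,\vc e_i$, for each vertex $\vc e_i$ that is an atom of $\eta$;
\item $\sqrt{a_\sigma\ell}\;\vc b_\sigma(s)$, for each edge $\sigma$ and each value $s$ of $P_\sigma$, where $\ell$ is the length of the interval on which $P_\sigma=s$.
\end{itemize}
Thus for a continuous $f$ on $\R^n_+$, homogeneous of degree $2$,
\begin{equation}\label{eq:int}
\int f\,d\Psi(\vc p,\eta)=\sum_{i=1}^n\eta(\{\vc e_i\})f(\vc e_i)+\sum_{\sigma\in E}a_\sigma\int_0^1f\big(\vc b_\sigma(P_\sigma(w))\big)\,dw .
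\end{equation}

\begin{lemma}\label{lem:psi}
The map $\Psi:\R^E\times\Me_k(|G|)\to N_k$ is a continuous bijection.
\end{lemma}

\begin{proof}
In an element of $N_k$, the columns with support $\sigma$ can be written in exactly one way as $\sqrt{a_\sigma\ell_t}\,\vc b_\sigma(s_t)$, $t=0,\dots,h$, with $s_0<\dots<s_h$, $\ell_t>0$ and $\sum\ell_t=1$. These data are equivalent to a nondecreasing right continuous step function on $(0,1)$ with $h$ jumps. Such a function is, in exactly one way, a constant plus a positive combination of $h$ distinct functions $K_u$. Since $\Psi(\vc p,\eta)$ has exactly $m$ more atoms than $\eta$, the map is a bijection.

For continuity, let $(\vc p^\nu,\eta^\nu)\to(\vc p,\eta)$. It suffices to show that \eqref{eq:int} converges to the right limit along a subsequence. So we may assume that $\eta^\nu=\sum_{l=1}^k\theta^\nu_l\delta_{\vc x^\nu_l}$, that $\theta_l^\nu\to\theta_l$, and that each sequence $\vc x_l^\nu$ converges and stays at one vertex or in one open edge.

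Fix $\sigma=\{i,j\}$, $i<j$. The points that stay in this open edge have parameters $u^\nu_l\to u_l\in[0,1]$. Let $\theta_-$ be the sum of the $\theta_l$ with $u_l=0$, and $\theta_+$ the sum of those with $u_l=1$. Write
\[P^\nu_\sigma=R^\nu-S^\nu_-+S^\nu_+,\]
where $S^\nu_-$ is the sum of the negative parts of the terms $a_\sigma^{-1}\theta_l^\nu K_{u_l^\nu}$ with $u_l=0$, and $S^\nu_+$ is the sum of the positive parts of those with $u_l=1$. The functions $R^\nu$ are bounded by a common constant $C$, and converge to $P_\sigma$ almost everywhere. The functions $S^\nu_\pm\ge0$ vanish outside intervals $J^\nu_\pm$ that shrink to the two ends of $(0,1)$, and $\int S^\nu_\pm\to\theta_\pm/a_\sigma$.

Let $\varphi(s)=f(\vc b_\sigma(s))$. Then $\varphi(s)/|s|$ tends to $f(\vc e_j)$ as $s\to\infty$, and to $f(\vc e_i)$ as $s\to-\infty$. Hence for every $\varepsilon>0$ there is $C_\varepsilon$ such that
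\[|\varphi(\rho+s)-f(\vc e_j)s|\le\varepsilon s+C_\varepsilon\qquad\text{for }|\rho|\le C,\ s\ge0 .\]
It follows that the integral of $\varphi(P^\nu_\sigma)$ over $J^\nu_+$ tends to $f(\vc e_j)\theta_+/a_\sigma$. The interval $J^\nu_-$ is treated in the same way, and bounded convergence applies on the rest of $(0,1)$. Therefore
\[a_\sigma\int_0^1\varphi(P^\nu_\sigma)\ \longrightarrow\ a_\sigma\int_0^1\varphi(P_\sigma)+\theta_-f(\vc e_i)+\theta_+f(\vc e_j).\]
The masses $\theta_\pm$ are exactly what the atoms of $\eta$ at $\vc e_i$ and $\vc e_j$ receive from this edge in the limit. Summing over the edges, and adding the points that stay at vertices, gives \eqref{eq:int} for $(\vc p,\eta)$.
\end{proof}

The $i$-th diagonal entry of the matrix factored by $\Psi(\vc p,\eta)$ is
\begin{equation}\label{eq:d}
d_i(\vc p,\eta)=\eta(\{\vc e_i\})+\sum_{\sigma\ni i}a_\sigma\int_0^1q(\pm P_\sigma(w))\,dw,
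\end{equation}
where the sign is $+$ if $i$ is the larger end of $\sigma$, and $-$ otherwise. By Lemma \ref{lem:psi}, $d_i$ is continuous.

\begin{lemma}\label{lem:d}
The functions $d_i$ have the following properties.
\begin{enumerate}
\item[{\rm(a)}] For fixed $\eta$, the function $(\vc p,t)\mapsto d_i(\vc p,t\eta)$ is convex on $\R^E\times[0,\infty)$.
\item[{\rm(b)}] The variable $p_\sigma$ occurs in one term of \eqref{eq:d} at each end of $\sigma$, and nowhere else. One of these two terms is strictly increasing in $p_\sigma$ and the other is strictly decreasing.
\item[{\rm(c)}] There is $c>0$ such that $\sum_i d_i(\vc p,\eta)\ge c\,(\|\vc p\|+\|\eta\|)$ for all $\vc p$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) hold because $P_\sigma$ is linear in $(\vc p,t)$, and $q$ is convex and strictly increasing. For (c), the inequality $q(s)+q(-s)\ge|s|$ gives
\[\sum_i d_i\ge\sum_i\eta(\{\vc e_i\})+\sum_\sigma a_\sigma\|P_\sigma\|_{L^1}.\]
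Let $\eta_\sigma$ be the mass of the open edge $\sigma$. The function $2w-1$ has integral zero and absolute value at most $1$ on $(0,1)$, and
\[\int_0^1(2w-1)K_u(w)\,dw=(1-u)^2+u^2\ge\tfrac12 .\]
Hence $\eta_\sigma\le2a_\sigma\|P_\sigma\|_{L^1}$. As $\|K_u\|_{L^1}=1$, we also get $|p_\sigma|\le\|P_\sigma\|_{L^1}+\eta_\sigma/a_\sigma\le3\|P_\sigma\|_{L^1}$.
\end{proof}

We end this section with two known facts on barycenter spaces. The homology in (a) appears in \cite{BDM}, and the short argument we include follows Kallel and Karoui \cite[proof of Theorem 5.3]{KaKa}. Part (b) goes back to Carath\'eodory.

\begin{lemma}\label{lem:bary}
Let $k\ge1$ and $g=m-n+1$.
\begin{enumerate}
\item[{\rm(a)}] $\Ba_k(|G|)$ is contractible if $g=0$. Otherwise it is homotopy equivalent to a wedge of $\binom{k+g-1}{g-1}$ spheres of dimension $2k-1$.
\item[{\rm(b)}] $\Ba_k(S^1)\cong S^{2k-1}$.
\end{enumerate}
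\end{lemma}

\begin{proof}
(a) Pushing measures forward shows that $\Ba_k$ preserves homotopy equivalence. So we may replace $|G|$ by a wedge of $g$ circles with base point $o$, and the case $g=0$ is clear. The measures with at most $k-1$ atoms different from $o$ form a closed semialgebraic subset, which contracts linearly to $\delta_o$. Since the pair can be triangulated, collapsing this subset preserves the homotopy type. Its complement is a topological sum of open $(2k-1)$-cells, one for each way of distributing $k$ atoms among the $g$ circles. The quotient is the one-point compactification of this complement.

(b) The vectors $(c_1,\dots,c_k)\in\mathbb C^k$ for which the Hermitian Toeplitz matrix with first row $(1,c_1,\dots,c_k)$ is positive semidefinite form a convex body. Its boundary is given by the singular matrices. By Carath\'eodory's theorem \cite[Chapter 4]{GS}, $\eta\mapsto(\int z^j\,d\eta)_{j=1}^k$ is a bijection from $\Ba_k(S^1)$ onto this boundary. It is continuous, hence a homeomorphism.
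\end{proof}

\section{Matrices whose graph is triangle free}\label{sec:main}

Let $A$ be irreducible and completely positive, with a triangle free graph that has $m\geq 1$ edges. Every edge needs a column of its own, so $X_r(A)$ is empty for $r<m$. If $M(A)$ is singular, then $X_r(A)$ is a single point for all $r\ge m$, by \cite[Theorem 4.1]{SM} and its proof. The main result covers all the remaining cases.

\begin{theorem}\label{thm:main}
Let $A$ be an irreducible completely positive matrix of order $n\ge2$, whose graph $G$ is triangle free and has $m$ edges. If $M(A)$ is nonsingular, then for every $k\ge0$
\[X_{m+k}(A)\cong S^{m-n}*\Ba_k(|G|).\]
\end{theorem}

Here $M(A)$ is positive definite and $X_r(A)=Y_r(A)$. So this is a special case of the next theorem, which we will need for other graphs in Section \ref{sec:tri}.

\begin{theorem}\label{thm:Y}
Let $A$ be an irreducible symmetric nonnegative matrix of order $n\ge2$, whose graph $G$ has $m$ edges. If $M(A)$ is positive definite, then $Y_{m+k}(A)\cong S^{m-n}*\Ba_k(|G|)$ for every $k\ge0$.
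\end{theorem}

\begin{proof}
After scaling $A$ by the diagonal matrix of a positive eigenvector of $M(A)$, we may assume that
\begin{equation}\label{eq:dd}
a_{ii}>\sum_{j\ne i}a_{ij},\qquad i=1,\dots,n.
\end{equation}
Let
\[L=\{(\vc p,\eta)\in\R^E\times\Me_k(|G|)\mid d_i(\vc p,\eta)=a_{ii}\text{ for all }i\}.\]
This set is closed, and by Lemma \ref{lem:d}(c) it is compact. By Lemma \ref{lem:psi}, $\Psi$ maps it homeomorphically onto $Y_{m+k}(A)$.

Choose a spanning tree with edge set $T$, and write $\vc p=(\vc x,\vc y)$, where $\vc x\in\R^T$ and $\vc y\in\R^{E\setminus T}=\R^{m-n+1}$. For $\zeta=(\vc y,\eta)$ let $\|\zeta\|=\|\vc y\|+\|\eta\|$, and put
\[\Phi(\vc x,\zeta)=\max_i\big(d_i(\vc x,\zeta)-a_{ii}\big),\qquad\lambda(\zeta)=\min_{\vc x}\Phi(\vc x,\zeta).\]
The minimum exists by Lemma \ref{lem:d}(c). Call $\vc x$ {\it balanced} for $\zeta$ if the $n$ numbers $d_i(\vc x,\zeta)-a_{ii}$ are equal. We claim that each $\zeta$ has exactly one balanced $\vc x$, and that $\Phi(\vc x,\zeta)=\lambda(\zeta)$ for this $\vc x$.

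For existence, take a minimizer $\vc x$ at which the maximum is attained by as few vertices as possible. If it is not balanced, some edge $\sigma\in T$ joins a vertex $i$ that attains the maximum to a vertex $j$ that does not. By Lemma \ref{lem:d}(b), a small change of $x_\sigma$ lowers $d_i$, keeps $j$ below the old maximum, and affects no other vertex. This reduces either $\Phi$ or the number of vertices attaining it, a contradiction.

For uniqueness, let $\vc x$ be balanced and $\vc x'\ne\vc x$. Orient each edge $\sigma\in T$ with $x'_\sigma\ne x_\sigma$ towards the end whose term in \eqref{eq:d} grows when $\vc x$ is replaced by $\vc x'$. As $T$ has no cycle, some vertex $i$ has an incoming edge and no outgoing one. Then $d_i(\vc x',\zeta)>d_i(\vc x,\zeta)$, and so $\Phi(\vc x',\zeta)>\Phi(\vc x,\zeta)$. Thus a balanced vector is the unique minimizer, and the claim follows.

By the claim, $(\vc x,\zeta)\mapsto\zeta$ is a bijection from $L$ onto $\{\lambda=0\}$. Since $q(0)=1$, \eqref{eq:dd} gives $\lambda(0)\le\Phi(\vc 0,0)<0$. Now let $\|\zeta\|=1$. The function $t\mapsto\lambda(t\zeta)$ is convex on $[0,\infty)$, because it is a partial minimum of a function that is convex in $(\vc x,t)$ by Lemma \ref{lem:d}(a). It is negative at $0$, hence by convexity near $0$, and it tends to infinity by Lemma \ref{lem:d}(c). So it has exactly one zero. Consequently
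\[(\vc x,\zeta)\longmapsto\zeta/\|\zeta\|\]
is a continuous bijection from the compact space $L$ onto $\{(\vc y,\eta)\mid\|\vc y\|+\|\eta\|=1\}$, and therefore a homeomorphism. The latter space is $S^{m-n}*\Ba_k(|G|)$. If both factors are nonempty, the identification is $(\vc y,\eta,t)\mapsto((1-t)\vc y,t\eta)$, and otherwise it is immediate.
\end{proof}

In the next three corollaries $A$ is as in Theorem \ref{thm:main}.

\begin{corollary}\label{cor:min}
The space of minimal CP factorizations of $A$ is homeomorphic to $|G|$ if $G$ is a tree, and to $S^{m-n}$ otherwise. In particular, it is finite if and only if $G$ is unicyclic, and then it has two points.
\end{corollary}

\begin{proof}
If $m\ge n$, then $X_m(A)\cong S^{m-n}$ is nonempty, so $\cpr A=m$. If $m=n-1$, then $X_m(A)$ is empty and $X_n(A)\cong\Ba_1(|G|)\cong|G|$.
\end{proof}

\begin{corollary}\label{cor:wedge}
Let $r\ge\cpr A$.
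\begin{enumerate}
\item[{\rm(a)}] If $G$ is a tree, then $X_r(A)$ is contractible.
\item[{\rm(b)}] Otherwise $X_r(A)$ is homotopy equivalent to a wedge of $\binom{r-n}{m-n}$ spheres of dimension $2r-m-n$.
\item[{\rm(c)}] If $G$ is a cycle, then $X_r(A)\cong S^{2(r-n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The case $r=m$ is contained in Corollary \ref{cor:min}. For $k=r-m\ge1$, suspend the spaces of Lemma \ref{lem:bary} $g=m-n+1$ times.
\end{proof}

So $X_r(A)$ is disconnected only when $G$ is unicyclic and $r=n$. For the factors themselves, which are the global minimizers of $\|A-BB^T\|$ over nonnegative $n\times r$ matrices, one spare column is what it takes to connect them.

\begin{corollary}
For $r\ge\cpr A$, the set $V_r(A)$ is path connected if and only if $r>\cpr A$.
\end{corollary}

\begin{proof}
Let $r>\cpr A$. The semialgebraic set $V_r(A)$ has finitely many components, all path connected. By Observation \ref{ob:fiber}, the fiber over a minimal factorization lies in one component $C$. This fiber is invariant under column permutations, hence so is $C$. Every fiber is connected or is a single orbit of these permutations, so $C$ is a union of fibers. Its image is then open and closed in the connected space $X_r(A)$, and $C=V_r(A)$.

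Let $r=\cpr A$. If $G$ is not a tree, the edge that supports the first column is locally constant on $V_r(A)$, and not constant. If $G$ is a tree, column permutations act freely, so $V_n(A)$ is an $n!$-fold covering of the tree $X_n(A)$ and has $n!$ components.
\end{proof}

\begin{remark}
The sphere of minimal factorizations has a natural involution without fixed points, which in the unicyclic case exchanges the two factorizations. If $\vc b$ is the column supported by $\{i,j\}$, put $p_{ij}=b_i^2/a_{ii}$. This identifies $X_m(A)$ with the set of Markov chains that move along the edges of $G$ and satisfy $p_{ij}p_{ji}=a_{ij}^2/(a_{ii}a_{jj})$. Time reversal preserves these products. The transition matrix of a reversible chain would be similar to $(\sqrt{p_{ij}p_{ji}})=I-D^{-1/2}M(A)D^{-1/2}$, where $D$ is the diagonal part of $A$. As it has the eigenvalue $1$, the matrix $M(A)$ would be singular.
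\end{remark}

The change of basis used in \cite[Lemma 4.5 and Example 4.6]{SM} carries these results to some positive matrices.

\begin{corollary}\label{cor:five}
Let $A$ be a positive nonsingular matrix on the boundary of $\cp_5$. Then either $A$ has a unique CP factorization, or $X_r(A)\cong S^{2r-10}$ for every $r\ge5$.
\end{corollary}

\begin{proof}
The matrix $A$ is orthogonal to an extremal copositive matrix, which by the assumptions on $A$ is neither nonnegative nor positive semidefinite. By \cite{Hil}, up to permutation and scaling it is a Hildebrand matrix or the Horn matrix $H$. In the first case the CP factorization of $A$ is unique \cite[Example 4.6]{SM}.

In the second case, let $W$ be the nonsingular matrix with columns $\vc e_i+\vc e_{i+1}$, indices modulo $5$. The vectors $\vc b\ge\vc 0$ with $\vc b^TH\vc b=0$ are the vectors $W\vc x$, where $\vc x\ge\vc 0$ and $\supp\vc x\subseteq\{i,i+1\}$ for some $i$ (see \cite{SBJS} or \cite[Theorem 2.3]{PS}). Every column of a CP factorization of $A$ is of this form. Hence $V_r(A)=WV_r(C)$, where $C=W^{-1}AW^{-T}$ is completely positive and $G(C)$ is contained in the $5$-cycle. Since $c_{i,i+1}=a_{i,i+2}>0$, it is the whole cycle. Now apply \cite[Theorem 4.1]{SM} to $C$ if $M(C)$ is singular, and Corollary \ref{cor:wedge}(c) if it is not.
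\end{proof}

\begin{example}
For the circulant matrix with first row $(8,5,1,1,5)$, discussed in \cite[Example 4.6]{SM}, $C$ is the circulant with first row $(3,1,0,0,1)$. The factorizations with at most six columns form a $2$-sphere, whose poles are the two minimal factorizations.

For a nonsingular completely positive matrix with graph $K_{2,3}$, the comparison matrix is nonsingular too, as the graph is bipartite. The minimal factorizations have six columns and form a circle, while $X_7\simeq S^3\vee S^3$ and $X_8\simeq S^5\vee S^5\vee S^5$.
\end{example}

\section{Matrices whose graph contains a triangle}\label{sec:tri}

Let $\sym(G)$ be the $(n+m)$-dimensional space of symmetric matrices whose graph is contained in $G$, with the trace inner product. The face $\cp(G)=\cp_n\cap\sym(G)$ of $\cp_n$ contains the nonnegative diagonally dominant matrices of $\sym(G)$. So its relative interior $\cp(G)^\circ$ is its interior in $\sym(G)$.

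\begin{theorem}\label{thm:conv}
For a connected graph $G$ with $n\ge2$ vertices and $m$ edges, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $G$ is triangle free.
\item[{\rm(b)}] $X_r(A)\cong X_r(A')$ for all $A,A'\in\cp(G)^\circ$ and all $r$.
\item[{\rm(c)}] $\chi(X_m(A))=\chi(X_m(A'))$ for all $A,A'\in\cp(G)^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): If $A\in\cp(G)^\circ$, then $G(A)=G$ and $A-\varepsilon I\in\cp(G)$ for some $\varepsilon>0$. So $M(A)-\varepsilon I$ is positive semidefinite, and Theorem \ref{thm:main} applies. The implication (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a): Suppose that $G$ has a triangle. We will find $A_0\in\cp(G)^\circ$ such that $A_s=A_0+sI$ satisfies
\begin{equation}\label{eq:jump}
\chi(X_m(A_s))=\chi(X_m(A_0))+(-1)^{m-n}\qquad\text{for all small }s>0 .
\end{equation}

\medskip\noindent{\it Step 1: the choice of $A_0$.}
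Let $\Omega\subseteq\sym(G)$ be the open set of matrices that are positive on the diagonal and on the edges. For $A\in\Omega$, let $\tau(A)$ be the smallest eigenvalue of $M(A)$, and $\vc v$ its positive unit eigenvector. The function $\tau$ is smooth and semialgebraic, and $\tau(A+sI)=\tau(A)+s$. Its gradient $\xi\in\sym(G)$ has $\xi_{ii}=v_i^2$, and $\xi_{ij}=-v_iv_j$ on the edges. So $\mathcal H=\tau^{-1}(0)$ is a smooth hypersurface. It is nonempty, since it contains the signless Laplacian of $G$.

For a real matrix $B$ with $n$ rows, let $\Pi(B)$ be the orthogonal projection of $BB^T$ to $\sym(G)$. On $\Pi^{-1}(\Omega)$ put $h=\tau\circ\Pi$. The gradient of $h$ is $2\xi B$. Hence if $\vc b$ is a column of $B$ and $\supp\vc b\cup\{l\}$ is a clique, then
\begin{equation}\label{eq:grad}
\frac{\partial h}{\partial b_l}=2v_l\,(2v_lb_l-\vc v^T\vc b).
\end{equation}

Partition the nonnegative matrices $B$ that have at most $m$ columns and satisfy $G(BB^T)=G$ into {\it cells}, according to their size and zero pattern. There are finitely many cells, each an open orthant of a coordinate subspace. In $m!$ of them, the {\it edge cells}, the supports of the columns are the $m$ edges of $G$. Call the other cells {\it ordinary}.

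Suppose the restriction of $h$ to a cell has a critical point. Summing the equations $2v_lb_l=\vc v^T\vc b$ over $l\in\supp\vc b$ shows that every nonzero column has support of size $2$. As at most $m$ columns cover $m$ edges, the cell is an edge cell. So for an ordinary cell $O$, the set $O\cap h^{-1}(0)$ is a manifold, which $\Pi$ maps into $\mathcal H$. By Sard's theorem we may choose a common regular value $A_0\in\mathcal H$ of these finitely many maps. At a point of $O$ over $A_0$, the image of the differential of $\Pi|_O$ contains the tangent space of $\mathcal H$, and also a vector transversal to it. Thus:
\begin{equation}\label{eq:sub}
\text{if $O$ is ordinary, $B\in O$ and $BB^T=A_0$, then $\Pi|_O$ is a submersion at $B$.}
\end{equation}
From now on $\vc v$, $\xi$ and $a_{ij}$ refer to $A_0$. Note that $h=s$ on $V_r(A_s)$.

\medskip\noindent{\it Step 2: coordinates near an edge cell.}
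Fix an edge cell $O_0$. We first argue as in \cite[proof of Theorem 4.1]{SM}. For $B\in O_0$ and $\vc w\in\R^n$,
\[\vc w^TM(BB^T)\vc w=\sum_{\{i,j\}\in E}(w_ib_i-w_jb_j)^2,\]
where in each term $\vc b$ is the column supported by $\{i,j\}$. So $h\ge0$ on $O_0$. If $BB^T=A_0$, taking $\vc w=\vc v$ forces $v_ib_i=v_jb_j$, that is, $b_i^2=a_{ij}v_j/v_i$. Conversely, these columns do factor $A_0$, since $M(A_0)\vc v=\vc 0$. Hence $V_m(A_0)\cap O_0$ is a single point $B_0$. For $s>0$, Theorem \ref{thm:Y} gives
\begin{equation}\label{eq:sphere}
V_m(A_s)\cap O_0\cong Y_m(A_s)\cong S^{m-n}.
\end{equation}
These spheres shrink to $B_0$ as $s\to0$, since any limit point is a factor of $A_0$ in the closure of $O_0$, and such a factor lies in $O_0$.

Write a real $n\times m$ matrix as $(\vc x,\vc z)$, where $\vc x$ lists the $2m$ entries that are positive in $B_0$, and $\vc z$ lists the others. A matrix $C\in\sym(G)$ is orthogonal to the image of $D_{\vc x}\Pi(B_0)$ if and only if, for every edge $\{i,j\}$, its principal submatrix on $\{i,j\}$ annihilates $(1/v_i,1/v_j)^T$. This says that
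\[c_{ii}/v_i^2=-c_{ij}/(v_iv_j)=c_{jj}/v_j^2 .\]
As $G$ is connected, the image is the hyperplane $\xi^\perp$, which does not contain $I$. By the implicit function theorem, the set
\[\mathcal W=\{B\in\R^{n\times m}\mid\Pi(B)\in A_0+\R I\}\]
is a manifold near $B_0$, with smooth semialgebraic coordinates $(\vc y,\vc z)$ vanishing at $B_0$. Here $\vc y$ has $2m-(n+m-1)=m-n+1\ge1$ entries. Write $h(\vc y,\vc z)$ for $h$ in these coordinates, and let $h_0(\vc y)=h(\vc y,\vc 0)$. Then $h_0(\vc 0)=0$, and $h_0(\vc y)>0$ for $\vc y\ne\vc 0$.

Let $Z$ be the cone of vectors $\vc z\ge\vc 0$ for which the support of every column, including its edge, is a clique. A point $(\vc y,\vc z)$ near $B_0$ belongs to $V_m(A_s)$ if and only if $\vc z\in Z$ and $h(\vc y,\vc z)=s$. Call an entry of $\vc z$ {\it admissible} if it is entry $l$ of the column of an edge $\{i,j\}$, where $\{i,j,l\}$ is a triangle. These are exactly the entries that can be nonzero in $Z$. In particular $Z_1=\{\vc z\in Z\mid\|\vc z\|_1=1\}$ is nonempty. Since $D_{\vc x}h(B_0)=0$, the partial derivative of $h(\vc y,\vc z)$ at the origin with respect to an admissible entry is given by \eqref{eq:grad} with $b_l=0$, and is negative.

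Choose $\beta,c>0$ such that on the box $Q=\{\|\vc y\|\le\beta,\ \|\vc z\|_1\le\beta\}\subseteq\mathcal W$ the description above is valid, and all these derivatives are at most $-c$. We take $\beta$ so small that the $m!$ copies of $Q$ obtained by permuting columns are disjoint. Then choose $0<\delta<c\beta/2$ such that $V_m(A_s)\cap O_0$ lies in the interior of $Q$ for $0\le s\le\delta$. Let
\[F=\bigcup_{0\le s<\delta}V_m(A_s),\qquad U=\{(\vc y,\vc z)\in F\cap Q\mid h_0(\vc y)<\delta\}.\]
A point of $F\cap Q$ with $h_0(\vc y)\le\delta$ has $\|\vc y\|<\beta$ and $c\|\vc z\|_1\le h_0(\vc y)-h(\vc y,\vc z)\le\delta$, so it is interior to $Q$. Therefore $U$ is open in $F$. Its boundary in $F$ lies in the interior of $Q$, and in the compact set $\Gamma=Q\cap\{h_0=\delta\}$.

\medskip\noindent{\it Step 3: the Euler characteristic inside $U$.}
Let $0\le s<\delta$. The part of $U\cap V_m(A_s)$ with $\vc z=\vc 0$ is $h_0^{-1}(s)=V_m(A_s)\cap O_0$. It is a point for $s=0$, and the sphere \eqref{eq:sphere} for $s>0$.

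For $h_0(\vc y)<\delta$ and $\vc z\in Z_1$, the function $t\mapsto h(\vc y,t\vc z)$ decreases strictly on $[0,\beta]$ from $h_0(\vc y)$ to a negative value. So $(\vc y,\vc z)\mapsto(\vc y,\vc z/\|\vc z\|_1)$ is a semialgebraic bijection from the part with $\vc z\ne\vc 0$ onto
\[\{\vc y\mid \|\vc y\|\le\beta,\ s<h_0(\vc y)<\delta\}\times Z_1 .\]
By \eqref{eq:sphere}, this set has Euler characteristic $-\chi(S^{m-n})\chi(Z_1)$, whatever $s$ is. Hence for $0<s<\delta$,
\begin{equation}\label{eq:local}
\chi(U\cap V_m(A_s))-\chi(U\cap V_m(A_0))=\chi(S^{m-n})-1=(-1)^{m-n}.
\end{equation}
Also, the part with $\vc z\ne\vc 0$ is nonempty for $s=0$. So $A_0$ has a factor in an ordinary cell, and \eqref{eq:sub} shows that $A_0\in\cp(G)^\circ$. The same then holds for $A_s$, $s>0$.

\medskip\noindent{\it Step 4: nothing changes outside $U$.}
Let $R_s$ be the compact set obtained from $V_m(A_s)$ by removing the $m!$ copies of $U$. We claim that $R_s\cong R_0$ for small $s>0$. Every $B\in R_0$ lies in an ordinary cell. By \eqref{eq:sub}, $\mathcal W$ is a manifold near $B$, and there is a smooth vector field near $B$ that moves only the entries that are nonzero in $B$, and is mapped to $I$ by $D\Pi$. This field is tangent to $\mathcal W$, and $h$ has derivative $1$ along it.

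If $B\in R_0\cap\Gamma$, then $h(B)=0<\delta$, so some admissible entry $z_\alpha$ is positive at $B$. Near such $B$ we use instead the field $(\partial h/\partial z_\alpha)^{-1}\partial/\partial z_\alpha$ in the coordinates $(\vc y,\vc z)$. It has the same properties, and in addition it preserves $h_0$. We do likewise for the copies of $\Gamma$.

Shrink the neighborhoods so that the entries that are nonzero in $B$ stay nonzero, and so that the neighborhoods of points outside the copies of $\Gamma$ avoid these copies. A partition of unity now gives a vector field on a neighborhood of $R_0$ in $\mathcal W$. Its flow increases $h$ at unit speed, preserves the zero pattern, and neither enters nor leaves a copy of $\Gamma$, near which it preserves $h_0$. By compactness, $R_s$ lies in any prescribed neighborhood of $R_0$ when $s$ is small. So for small $s$ the flow at time $s$ maps $R_0$ into $R_s$, and the flow at time $-s$ maps $R_s$ into $R_0$. This proves the claim.

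For $r<m$ all cells are ordinary, and the same argument with nothing removed gives $V_r(A_s)\cong V_r(A_0)$. Together with \eqref{eq:local} we obtain, for small $s>0$,
\begin{equation}\label{eq:V}
\chi(V_r(A_s))-\chi(V_r(A_0))=\begin{cases}0,&r<m,\\ m!\,(-1)^{m-n},&r=m.\end{cases}
\end{equation}

\medskip\noindent{\it Step 5: from factors to factorizations.}
For $A\neq 0$ let $\kappa_j(A)=\chi(X_j(A)\setminus X_{j-1}(A))$, where $X_0(A)=\emptyset$. By Observation \ref{ob:fiber},
\[\chi(V_r(A))=r!\,\kappa_r(A)+\sum_{j=1}^{r-1}\chi(V_r(I_j))\,\kappa_j(A).\]
By induction, \eqref{eq:V} gives $\kappa_r(A_s)=\kappa_r(A_0)$ for $r<m$, and then $\kappa_m(A_s)=\kappa_m(A_0)+(-1)^{m-n}$. Summing over $r\le m$ yields \eqref{eq:jump}, so (c) fails.
\end{proof}

\end{document}
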